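# Competing with a Clairvoyant Experimenter under Data Retention and Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner collects a batch of labels in every slot, deletes each batch after $W$ slots, and answers queries that it cannot foresee. We determine how well it can do against an experimenter who knows all queries in advance and changes designs freely. For every pool of experiments and a wide range of parameters, the optimal online risk is, up to universal constants, the geometric mean of the clairvoyant's risk and the risk of ignoring the queries. Without drift, the optimal competitive ratio is $\Theta(\sqrt d+d/\sqrt W)$ for every pool spanning $\mathbb R^d$. Under slow isotropic random-walk drift, it is $\Theta(d^{1/4})$ for isotropic pools. The optimal policy has no learning rate: it splits its budget between a minimax design and a measurement of the previous query. We also determine how much advance notice of the queries helps, and extend the upper bound to arbitrary unknown drift.

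## 1 Introduction

Optimal experimental design is well understood at two extremes. If nothing is known about the points at which a linear model will be queried, the Kiefer–Wolfowitz theorem [2] gives a design whose prediction variance is within a factor $d$ of the best possible. If the queries are known, Elfving's theorem [3] and transductive design [4, 5, 6] concentrate the budget on them. Sensor scheduling for Kalman filters [7] likewise starts from a known objective.

Si Salem [1] introduced a model between these extremes. Queries arrive online, labels expire, and the true model drifts. The benchmark is the best sequence of designs in hindsight. The design part of the regret bound in [1] has order $\sqrt{P_TT}+P_T$, where $P_T$ is the path length of that sequence, so it is informative when the benchmark moves slowly. But an experimenter who knows the queries has no reason to move slowly. It prepares for each group of queries just before the group arrives, and $P_T$ can be linear in $T$.

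Other results do not cover this case. Online variance reduction [8], which corresponds to an orthonormal pool with $W=1$, and online D-optimal design [9] compete with one fixed design. Dynamic regret bounds for losses with memory [10] or curvature [11, 12] again need a sublinear path length. The competitive analysis with memory in [13] assumes strongly convex costs that are revealed before the decision. To our knowledge, the best available ratio against the unrestricted benchmark is the factor $d$ obtained by ignoring the queries. We therefore ask:

*When data expire, how much accuracy does a learner lose by not knowing the queries in advance?*

We answer this question up to universal constants. Let $g$ be the worst-case risk of the best fixed design, and let $\kappa$ be the clairvoyant's average risk. In the main regime $\kappa\le g\le1$, the optimal online risk has order $\sqrt{g\kappa}$, down to an explicit threshold on $\kappa$. Reacting to the queries thus replaces the fixed design's competitive ratio by its square root. The lower bound holds for each pool and each drift covariance separately. Without drift, policies whose own path length is sublinear gain nothing over the factor $d$.

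Several ingredients are classical. Measuring what was just requested resembles demand paging [14] and selective sampling [15], and the design that does so is Elfving's. We track a trace potential through rank-one updates, as in [16]. The usual log-determinant potential [17] gives a total variance of order $d$ per window, which a fixed design already achieves. Our potential instead measures the information that the clairvoyant has and the learner lacks.

Section 2 defines the problem, Section 3 states the results, and Section 4 works through an example. All proofs are in the Technical Appendix.

## 2 Problem Formulation

### 2.1 System Model

**Data Collection.** The pool $\mathcal X\subset\mathbb R^d$ is finite and spans $\mathbb R^d$. In slot $t$ the learner picks a continuous design $\pi_t$ in the simplex $\triangle_{\mathcal X}$. It obtains $M\pi_{t,x}$ labels of each $x$, with mean $x\cdot\beta_t$ and independent noise of variance $\sigma^2$. We choose units so that $\sigma^2/M=1$, and write $V(\pi)=\sum_x\pi_xxx^\top$. Only the last $W$ batches are kept ($W=\tau+1$ in [1]). Collection begins in slot $2-W$, so the window is full when the first query arrives.

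Except in Section 3.4, the increments $\beta_{t+1}-\beta_t$ are centered, independent of each other and of the noise, and have a known covariance $Q\succeq0$. This is an unprojected version of the drift simulated in [1]. We assume
$$q\triangleq\max_{x\in\mathcal X}x^\top Qx\le1,$$
so one step of drift is no larger than the noise in the mean of one batch.

**Model Retraining.** The learner uses the best linear unbiased estimator of $\beta_t$ from the retained data. The information about $\beta_t$ in batches $a,\dots,t$ is given by the information filter [19]:
$$J_{a,a-1}=0,\qquad J_{a,t}=D(J_{a,t-1})+V(\pi_t),\qquad D(J)\triangleq J(I+QJ)^{-1}.\tag{1}$$
For $Q=0$ this is the least-squares estimator of [1]. For $Q\ne0$ it is at least as accurate as least squares with any fixed data-freshness window.

**Model Deployment.** After $\pi_t$ is chosen, a query $z_t$ arrives from the Elfving set $\mathcal E\triangleq\operatorname{conv}(\mathcal X\cup-\mathcal X)$. Any bounded query set can be scaled into $\mathcal E$. The *risk* is the expected prediction error minus the irreducible noise:
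$$\ell_t\triangleq\|z_t\|^2_{J_{t-W+1,t}^{-1}}.$$

### 2.2 Policies and Performance Metric

**Online Policies.** A policy chooses $\pi_t$ from $z_1,\dots,z_{t-1}$, possibly at random. Like the variance-reduction policy of [1], it does not look at labels. The query sequence is fixed in advance.

**Performance Metric.** Let $\mathrm{ALG}=\mathbb E\sum_{t=1}^T\ell_t$. Let $\mathrm{OPT}$ be the minimum of $\sum_{t=1}^T\ell_t$ over all design sequences, for the same queries. When $Q=0$, $\mathrm{ALG}-\mathrm{OPT}$ is the regret of [1]. We study the minimax risk and the competitive ratio on a query set $\mathcal Z$:
$$\mathcal V_T(\kappa)\triangleq\inf_{\text{policies}}\ \sup_{z\in\mathcal E^T:\ \mathrm{OPT}\le\kappa T}\frac{\mathrm{ALG}}T,\qquad\rho_T(\mathcal Z)\triangleq\inf_{\text{policies}}\ \sup_{z\in\mathcal Z^T}\frac{\mathrm{ALG}}{\mathrm{OPT}}.$$

**Instance Parameters.** Let $G_h(\pi)$ be the information (1) after $h$ slots of the constant design $\pi$. Define
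$$g\triangleq\min_{\pi\in\triangle_{\mathcal X}}\max_{x\in\mathcal X}\|x\|^2_{G_W(\pi)^{-1}},\qquad H\triangleq\min\{W,\lfloor q^{-1/2}\rfloor\},$$
and let $\pi^G$ attain the minimum. Thus $g$ is the risk guaranteed by the best fixed design, and every label remains useful for at least about $H$ slots. For $Q=0$ we have $H=W$, and $g=d/W$ by the Kiefer–Wolfowitz theorem.

## 3 Theoretical Analysis

All constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

### 3.1 The Echo Policy

Each $z\in\mathcal E$ can be written as $z=\sum_x\lambda_x\epsilon_xx$ with $\lambda=\lambda(z)\in\triangle_{\mathcal X}$ and $|\epsilon_x|\le1$. A linear program finds such a representation, and a point mass suffices when $z\in\mathcal X$. Jensen's inequality gives $V(\lambda(z))\succeq zz^\top$. With $z_t=0$ for $t\le0$, the *Echo policy* is
$$\pi_t=\tfrac12\pi^G+\tfrac12\lambda(z_{t-1}).$$

**Theorem 1.** *Let $T\ge W$. For any queries in $\mathcal E$ and any design sequence with risks $\ell_t^\star$, the Echo policy satisfies $\ell_t\le2g$ and*
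$$\sum_{t=1}^T\frac{(\ell_t-\ell_t^\star)_+^2}{\ell_t^\star}\le192\,g(1+g)T.\tag{2}$$
*Consequently,*
$$\mathrm{ALG}-\mathrm{OPT}\le14\sqrt{g(1+g)\,T\cdot\mathrm{OPT}}.\tag{3}$$

Appendix C contains the proof. The bound involves no path length, pool size or condition number.

### 3.2 Optimality on Every Pool

**Theorem 2.** *For every $\mathcal X$, $Q$ and $W$, every $T\ge8W$, and every $\kappa\ge\kappa_0\triangleq2(1+g)/(gH^2)$,*
$$\mathcal V_T(\kappa)=\Theta\Big(\min\big\{g,\sqrt{g(1+g)\kappa}\big\}\Big).$$
*If $Q=0$, then $\mathcal V_T(\kappa)=\Theta(d\kappa)$ in the remaining range $0<\kappa<\kappa_0$. The Echo policy attains these rates without knowing $\kappa$ or $T$.*

For the competitive ratio we require queries of comparable difficulty. Otherwise a single query surrounded by negligible ones decides the ratio.

**Corollary 1.** *Let $T\ge8W$ and $\mathcal X\cap\partial\mathcal E\subseteq\mathcal Z\subseteq\mathcal E$. Suppose that every $z\in\mathcal Z$ has risk at least $1/(4H)$ under all design sequences. Then the best fixed design has ratio $\Theta(gH)$, whereas*
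$$\rho_T(\mathcal Z)=\Theta\big(\sqrt{g(1+g)H}\big).$$
*In particular:*

*(a) If $Q=0$, then $\rho_T(\partial\mathcal E)=\Theta(\sqrt d+d/\sqrt W)$ for every pool.*

*(b) Suppose that $\mathcal X$ consists of unit vectors, $Q=qI$ with $0<q\le1/d$, and $W\ge\sqrt{d/q}$. Then $\rho_T(\mathcal X)=O(d^{1/4})$. If some design has $V(\pi)=I/d$, then $\rho_T(\mathcal X)=\Theta(d^{1/4})$.*

Both results are proved in Appendix D. By (a), longer retention improves the order of the ratio until $W=d$, and has no further effect on it.

### 3.3 Slow Policies and Advance Notice

The decoupling theorem of [1] charges a policy for its own path length, and so favors policies that move slowly. These include mirror descent on the regularized simplex of [1] with any vanishing learning rate. No such policy improves on the ratio $d$ of the fixed design $\pi^G$.

**Proposition 1.** *Fix $\mathcal X$ and $W$, and let $Q=0$. Suppose that $\mathbb E\sum_t\|\pi_{t+1}-\pi_t\|_1=o(T)$ uniformly over query sequences. Then the policy's competitive ratio on $\partial\mathcal E$ is at least $d-o(1)$.*

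Say that a policy has *lookahead* $L$ if $\pi_t$ may depend on $z_1,\dots,z_{t+L-1}$.

**Theorem 3.** *Let $Q=0$, $W\ge d$, $T\ge8W$ and $1\le L\le W$. For every pool, the optimal competitive ratio on $\partial\mathcal E$ with lookahead $L$ is $\Theta(\min\{\sqrt d,\,W/L\})$.*

Notice of up to $W/\sqrt d$ slots is therefore worth only a constant factor. The proofs are in Appendix E.

### 3.4 Arbitrary Drift

Now let $(\beta_t)$ be an arbitrary unknown sequence, as in [1]. Compute $\pi^G$, $g=d/W$ and $\mathrm{OPT}$ with $Q=0$. Then $\mathrm{OPT}$ counts variance only, so it is at most the total excess error of the benchmark in [1], whatever data-freshness windows that benchmark uses. Put
$$\Delta_t\triangleq\max_{t-W<s\le t}|z_t\cdot(\beta_{t+1}-\beta_s)|.$$

**Theorem 4.** *Let $T\ge W$. Under the Echo policy, the estimator (7), which uses only retained labels, satisfies*
$$\sum_{t=1}^T\mathbb E\big(z_t\cdot(\hat\beta_t-\beta_t)\big)^2\le\mathrm{OPT}+14\sqrt{g(1+g)\,T\cdot\mathrm{OPT}}+4(1+g)\sum_{t=1}^T\Delta_t^2.$$

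The proof is in Appendix F. For $W\ge d$, the squared bias is at most a constant times the squared drift in the queried directions, however fast the designs move.

## 4 A Worked Example

**Setup.** Take $d=k^2\ge4$ independent sensors, so $\mathcal X=\{e_1,\dots,e_d\}$, with $W=d$ and $Q=0$. In each period of $2W$ slots, the last $k$ queries are independent uniformly random sensors. All other queries are $e_1$. We count the total risk in one period after the first.

**Discussion.** The uniform design pays $1$ per slot, or $2d$ in total. The clairvoyant gives half its budget to $e_1$ and shares the rest among the $k$ upcoming sensors, paying at most $4+2k^2/W=6$. An online policy holds total weight $W=d$ across $d$ sensors, so each random query costs it at least $1$ in expectation, and its total is at least $\sqrt d$. Echo pays at most $2$ per random query and at most $2/(W-k)$ per query of $e_1$, for a total of at most $2\sqrt d+8$.

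## 5 Conclusion

The benchmark of [1] can be analyzed without restricting its path length. The optimal online risk is the geometric mean of the oblivious and clairvoyant risks, and remeasuring the last query attains it.

Our results concern continuous designs chosen without looking at labels. Under drift they replace pooled least squares by other linear estimators, and we do not claim that the bias term of Theorem 4 is optimal. Sharp constants remain open, as does the range $\kappa<\kappa_0$ when $Q\neq0$.

# Technical Appendix

## A Formal Definitions

For $J\succeq0$ we set $\|z\|^2_{J^{-1}}=\sup_u(2u\cdot z-u^\top Ju)\in[0,\infty]$. Rescaling $u$ gives
$$\|z\|^2_{J^{-1}}\ge\frac{(u\cdot z)^2}{u^\top Ju}\quad\text{whenever }u\cdot z\ne0.\tag{4}$$
In sums such as (2), terms with $z_t=0$ or $\ell_t^\star=\infty$ are read as zero.

The map $D$ satisfies
$$u^\top D(J)u=\min_w\big\{(u-Q^{1/2}w)^\top J(u-Q^{1/2}w)+\|w\|_2^2\big\}.\tag{5}$$
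Hence $D$ is monotone and concave, with $0\preceq D(J)\preceq J$. For $J\succ0$ we have $D(J)^{-1}=J^{-1}+Q$. We write $J_{a,t}(\nu)$ for (1) applied to arbitrary nonnegative weight vectors $\nu=(\nu_s)$, and abbreviate $G_h=G_h(\pi^G)$.

The Kiefer–Wolfowitz theorem [2] states that $\min_\pi\max_{x\in\mathcal X}\|x\|^2_{V(\pi)^{-1}}=d$.

A *block* is one of the consecutive intervals of length $h=\lceil W/2\rceil$ that partition $\{1,\dots,T\}$. The last block may be shorter. If a block starts at $t_0$, then batch $t_0-h+1$ is retained throughout the block, because $2h-1\le W$.

## B Technical Lemmas

**Lemma 1.** *The following hold.*

*(i) $J_{a,t}(\nu)$ is nondecreasing and concave in $\nu$, and nonincreasing in $a$. The risk is convex in $\nu$. Multiplying all weights by $c\in(0,1]$ multiplies the risk by at most $1/c$.*

*(ii) $J_{a,t+j}(\nu)\preceq J_{a,t}(\nu)+\sum_{s=t+1}^{t+j}V(\nu_s)$ for $t\ge a-1$.*

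*(iii) If the last $b\le W$ designs equal $\pi$, the risk of $z\in\mathcal E$ is at most $\|z\|^2_{V(\pi)^{-1}}/b+bq$.*

*(iv) $d/W\le g<\infty$, and $G_k\succeq(k/W)G_W\succ0$ for $1\le k\le W$.*

*(v) Under any design sequence, the risk of $z$ is at least $z^\top Qz/2$.*

*Proof.* The matrix statements in (i) and (ii) follow by induction from the properties of $D$. The risk is then a supremum of convex functions of $\nu$. Concavity and $J_{a,t}(0)=0$ give $J_{a,t}(c\nu)\succeq cJ_{a,t}(\nu)$.

For (iii), use plain least squares on those $b$ batches, which is linear and unbiased. Its error is the sum of a noise term with variance $\|z\|^2_{V(\pi)^{-1}}/b$ and the independent term $\frac1b\sum_sz\cdot(\beta_s-\beta_t)$, whose variance is at most $bq$.

For (iv), part (iii) gives $g<\infty$. By (ii), $G_W\preceq WV(\pi^G)$, so $g\ge d/W$ and both matrices are positive definite. Choose coordinates in which $V(\pi^G)=I$ and $Q=\operatorname{diag}(q_i)$. Then $G_k$ is diagonal, and its $i$th entry obeys $j_0=0$ and $j_{k+1}=1+j_k/(1+q_ij_k)$. This map is increasing and $1$-Lipschitz, so the increments $j_{k+1}-j_k$ are nonincreasing. Hence $j_k\ge(k/W)j_W$.

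For (v), assume $z^\top Qz>0$ and take $u=Qz$. The choice $w=Q^{1/2}z$ in (5) gives $u^\top D(J)u\le z^\top Qz$. Cauchy–Schwarz gives $u^\top V(\pi)u\le q\,z^\top Qz$. Now apply (4) and $q\le1$. ∎

**Lemma 2** (potential inequality). *Let $T\ge W$. For each block $\{t_0,\dots,t_1\}$, suppose that matrices $J_{t_0},\dots,J_{t_1+1}\succ0$ satisfy*
$$J_{t+1}\succeq D(J_t)+\tfrac12z_tz_t^\top,\qquad\max_{x\in\mathcal X}\|x\|^2_{J_t^{-1}}\le4g.$$
*For $t$ in the block put $m_t=\|z_t\|^2_{J_t^{-1}}$. Then, for every design sequence $\pi^\star$ with risks $\ell_t^\star$,*
$$\sum_{t=1}^T\frac{(m_t-\ell_t^\star)_+^2}{\ell_t^\star}\le192\,g(1+g)T.$$
*Moreover, $\sum_tm_t\le\mathrm{OPT}+14\sqrt{g(1+g)T\cdot\mathrm{OPT}}$.*

*Proof.* Fix a block, and choose $\pi^\star_{T+1}$ arbitrarily. Define the information of an observer who sees the data of both parties:
$$K_{t_0}=J_{t_0}+\sum_{s=t_0-W+1}^{t_0}V(\pi_s^\star),\qquad K_{t+1}=J_{t+1}+D(K_t)-D(J_t)+V(\pi^\star_{t+1}).$$
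By induction $K_t\succeq J_t$. Also $K_{t+1}\succeq D(K_t)+V(\pi^\star_{t+1})$, so Lemma 1(ii) and induction give $K_t\succeq J_{t_0-W+1,t}(\pi^\star)$. Hence $\|z_t\|^2_{K_t^{-1}}\le\ell_t^\star$.

Consider the potential
$$\Psi_t=\operatorname{tr}\big(J_t^{-1}(K_t-J_t)\big)=\operatorname{tr}\big((J_t^{-1}-K_t^{-1})K_t\big)\ge0.$$
Every design satisfies $\operatorname{tr}(J_t^{-1}V(\pi))\le4g$, so $\Psi_{t_0}\le4gW$.

*Drift does not increase the potential.* Put $A=D(J_t)$ and $B=D(K_t)\succeq A$. Since $A^{-1}-B^{-1}=J_t^{-1}-K_t^{-1}\succeq0$ and $B\preceq K_t$,
$$\operatorname{tr}\big(A^{-1}(B-A)\big)=\operatorname{tr}\big((A^{-1}-B^{-1})B\big)\le\Psi_t.$$

*The echo decreases it.* Write $z=z_t$, $p=z^\top A^{-1}z$ and $p^\star=z^\top B^{-1}z\le p$. We have $J_{t+1}\succeq A+\frac12zz^\top$ and $K_{t+1}-J_{t+1}=B-A+V(\pi^\star_{t+1})$. The Sherman–Morrison formula gives
$$\Psi_{t+1}\le\Psi_t+4g-\frac{z^\top A^{-1}(B-A)A^{-1}z}{2+p}.\tag{6}$$
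Suppose $z\ne0$. Cauchy–Schwarz gives $p^2\le p^\star\,z^\top A^{-1}BA^{-1}z$, so the fraction in (6) is at least
$$\frac p{2+p}\cdot\frac{p-p^\star}{p^\star}.$$
Now $p=m_t+z^\top Qz$ and $p^\star\le\ell_t^\star+z^\top Qz$. Thus $p-p^\star\ge(m_t-\ell_t^\star)_+$, and $p^\star\le3\ell_t^\star$ by Lemma 1(v). Since $z\in\mathcal E$, we have $m_t\le4g$, so $p/(2+p)\ge m_t/(2+m_t)\ge m_t/(4+4g)$. Therefore, for all $z$,
$$\frac{(m_t-\ell_t^\star)_+^2}{12(1+g)\,\ell_t^\star}\le\Psi_t-\Psi_{t+1}+4g.$$

The right side sums to at most $4g(W+t_1-t_0+1)$ over the block. There are at most $2T/W+1$ blocks, so its total is at most $4g(3T+W)\le16gT$. This proves the first claim. For the second, take $\pi^\star$ optimal and apply Cauchy–Schwarz to $\sum_t(m_t-\ell_t^\star)_+$. ∎

For the lower bound we give the learner a free copy of $\pi^G$ in every slot. Put $\tilde\pi_s=\pi_s+\pi^G$ and $\tilde J_t=J_{t-W+1,t}(\tilde\pi)\succeq G_W$. Call slot $t$ *safe* if $\max_{x\in\mathcal X}\|x\|^2_{\tilde J_t^{-1}}\le g/8$.

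**Lemma 3.** *If $T\ge W$, then under any design sequence at most $T/2$ of the slots $1,\dots,T$ are safe.*

*Proof.* Let $S\ne\emptyset$ be the set of safe slots. Average their windows:
$$\nu_k=\frac1{|S|}\sum_{t\in S}\tilde\pi_{t-W+k},\qquad k=1,\dots,W.$$
By convexity, every $x\in\mathcal X$ has risk at most $g/8$ under $(\nu_1,\dots,\nu_W)$. Each $\nu_k$ is coordinatewise at most $|S|^{-1}\sum_{s=2-W}^T\tilde\pi_s$. This vector equals $c\bar\pi$ for a design $\bar\pi$ and a number $1\le c\le4T/|S|$. By Lemma 1(i), the constant design $\bar\pi$ has worst-case risk at most $cg/8$. The definition of $g$ forces $c\ge8$, so $|S|\le T/2$. ∎

**Lemma 4** (bursts). *Let $T\ge8W$ and $n=\lceil1/g\rceil$. Fix an integer $1\le b\le H$ and a filler query $x_0\in\mathcal X\cup\{0\}$. For every policy there is a query sequence in $(\mathcal X\cap\partial\mathcal E)\cup\{x_0\}$ with*
$$\mathrm{ALG}\ge\frac{gT}{192}\min\Big\{1,\frac nb\Big\},\qquad\mathrm{OPT}\le\begin{cases}2nT/b^2,&x_0=0,\\4T(n/b^2+1/H),&x_0\ne0.\end{cases}$$

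*Proof.* Replacing $\pi_t$ by $\mathbb E\pi_t$ gives a deterministic online policy. By convexity its cost is no larger on any sequence. We may therefore assume the policy is deterministic, so that $\tilde J_t$ is determined by $z_1,\dots,z_{t-1}$. Build the sequence by repeating the following cycle until slot $T$.

1. Query $x_0$ for $b$ slots.
2. Keep querying $x_0$ while the current slot is safe.
3. At the first unsafe slot $t$, choose $x\in\mathcal X$ maximizing $\|x\|^2_{\tilde J_t^{-1}}$. Query it in the *burst* $t,\dots,t+n-1$.

The chosen $x$ maximizes a norm over $\mathcal E$, so it lies on $\partial\mathcal E$.

*The learner's cost.* Let $N$ be the number of completed cycles. By Lemma 3, $T\le T/2+(N+1)(b+n)$. Lemma 1(iv) gives $n\le W$, so $T\ge4(b+n)$ and hence $N\ge T/(4(b+n))$.

Every $x'\in\mathcal X$ satisfies $x'x'^\top\preceq gG_W\preceq g\tilde J_t$. For a burst starting at $t$ and $0\le j<n$, we have $gj<1$, and Lemma 1(i)–(ii) gives
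$$J_{t+j-W+1,t+j}(\pi)\preceq\tilde J_t+\sum_{s=t+1}^{t+j}V(\tilde\pi_s)\preceq(1+2gj)\tilde J_t\preceq3\tilde J_t.$$
Each slot of a burst therefore costs at least $g/24$. So $\mathrm{ALG}\ge gnT/(96(b+n))$, which implies the stated bound.

*The clairvoyant's cost.* Throughout each cycle, put all weight on that cycle's burst query. By Lemma 1(iii), each burst slot then costs at most $1/b+bq\le2/b$. There are at most $T/b$ bursts, which settles the case $x_0=0$. Otherwise, mix this schedule equally with the point mass at $x_0$. By Lemma 1(i) and (iii), burst slots cost at most $4/b$ and filler slots at most $4/H$. ∎

## C Proof of Theorem 1

Since $\pi_t\ge\pi^G/2$, Lemma 1(i) gives $\ell_t\le2g$. For a block starting at $t_0$, put $J_t=J_{t_0-h+1,t}(\pi)$. These batches are retained throughout the block, so $\ell_t\le m_t$. We have $V(\pi_{t+1})\succeq\frac12z_tz_t^\top$, and Lemma 1(i) and (iv) give $J_t\succeq\frac12G_h\succeq\frac14G_W$. Both hypotheses of Lemma 2 hold, and (2) and (3) follow. ∎

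## D Proofs of Theorem 2 and Corollary 1

We use the inequalities $(1+g)/(2g)\le n\le(1+g)/g$ for $n=\lceil1/g\rceil$.

*Proof of Theorem 2.* Theorem 1 gives
$$\mathcal V_T(\kappa)\le\min\{2g,\ \kappa+14\sqrt{g(1+g)\kappa}\}\le15\min\{g,\sqrt{g(1+g)\kappa}\},$$
as one checks separately for $\kappa\le g$ and $\kappa>g$.

For the lower bound, apply Lemma 4 with $x_0=0$ and $b=\lceil\sqrt{2n/\kappa}\,\rceil$. The condition $\kappa\ge\kappa_0$ ensures $b\le H$, and the lemma gives $\mathrm{OPT}\le\kappa T$. If $b=1$, then $n/b\ge1$. Otherwise $b\le2\sqrt{2n/\kappa}$, so $n/b\ge\frac14\sqrt{\kappa(1+g)/g}$. In both cases
$$\mathcal V_T(\kappa)\ge\tfrac1{768}\min\{g,\sqrt{g(1+g)\kappa}\}.$$

Now let $Q=0$. For $z\in\partial\mathcal E$, a supporting hyperplane gives $u$ with $u\cdot z=1\ge\max_x|u\cdot x|$. By (4), the risk of $z$ is always at least $1/W$. Echo's risk is at most $2d/W$, so by homogeneity $\ell_t\le2d\,\ell_t^\star$ for all queries. Hence $\mathcal V_T(\kappa)\le2d\kappa$.

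For $\kappa<\kappa_0$, shrinking all queries by a common factor gives $\mathcal V_T(\kappa)\ge(\kappa/\kappa_0)\mathcal V_T(\kappa_0)$. Here $\kappa_0=2(1+g)/(dW)$. Since $g\ge(1+g)/(2W)$, the lower bound above gives $\mathcal V_T(\kappa_0)=\Omega((1+g)/W)$. Thus $\mathcal V_T(\kappa)=\Omega(d\kappa)$. ∎

*Proof of Corollary 1.* The hypothesis gives $\mathrm{OPT}\ge T/(4H)$ and $gH\ge1/4$. So $\pi^G$ has ratio at most $4gH$. Against any fixed design, repeating its worst query gives $\mathrm{ALG}\ge gT$, while $\mathrm{OPT}\le2T/H$ by Lemma 1(iii).

By (3), $\rho_T\le1+28\sqrt{g(1+g)H}=O(\sqrt{g(1+g)H})$. If $n>H$, then $gH<1$ and the lower bound follows from $\rho_T\ge1$. If $n\le H$, apply Lemma 4 with $x_0\in\mathcal X\cap\partial\mathcal E$ and $b=\lceil\sqrt{nH}\,\rceil\le H$. Then $\mathrm{OPT}\le8T/H$ and $\mathrm{ALG}\ge gT\sqrt{n/H}/384$. The ratio is $\Omega(g\sqrt{nH})=\Omega(\sqrt{g(1+g)H})$.

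(a) We showed above that every risk on $\partial\mathcal E$ is at least $1/W$. Substitute $g=d/W$ and $H=W$.

(b) Here $H=\lfloor q^{-1/2}\rfloor$. For $v\ge0$, the increasing map $j\mapsto v+j/(1+qj)$ preserves the interval $[0,v+\sqrt{v/q}]$, as one checks at the right endpoint. Since $V(\pi)\preceq I$, every information matrix is at most $(1+q^{-1/2})I\preceq3HI$. This verifies the hypothesis of the corollary.

Lemma 1(iii), with a Kiefer–Wolfowitz design and $b=\lfloor\sqrt{d/q}\rfloor$, gives $g\le3\sqrt{qd}\le3$. Hence $\rho_T=\Theta(\sqrt{gH})=O(d^{1/4})$.

Finally, the eigenvalues $v_i$ of $V(\pi^G)$ sum to $1$. Applying the scalar bound in each eigendirection gives $\operatorname{tr}G_W\le\sum_i(v_i+\sqrt{v_i/q})\le2\sqrt{d/q}$. If some design has $V(\pi)=I/d$, averaging the risk over that design yields
$$g\ge\operatorname{tr}(G_W^{-1})/d\ge d/\operatorname{tr}G_W\ge\tfrac12\sqrt{qd}.$$
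Hence $\rho_T=\Omega(d^{1/4})$. ∎

## E Proofs of Proposition 1 and Theorem 3

Here $Q=0$, so the information at time $t$ is $J_t=\sum_{s=t-W+1}^tV(\pi_s)$. Choose coordinates with $V(\pi^G)=I/d$. The Kiefer–Wolfowitz theorem gives $\|x\|_2\le1$ on $\mathcal X$, so $\operatorname{tr}V(\pi)\le1$ for all designs. The $\pi^G$-average of $\|x\|_2^2$ is $1$, so the support of $\pi^G$ consists of unit vectors on $\partial\mathcal E$. For these vectors, (4) gives $\|x\|^2_{J^{-1}}\ge1/(x^\top Jx)$.

*Proof of Proposition 1.* Split time into epochs of length $N\ge2W$. In each epoch, repeat one query drawn independently from $\pi^G$. The clairvoyant measures the current query, except that in the last $W$ slots of an epoch it splits its budget equally between the current and next queries. Before slot $1$ it measures the first query. Its risk is always at most $2/W$, and is at most $1/W$ outside $2W$ slots per epoch. Thus $\mathrm{OPT}\le T/W+2\lceil T/N\rceil$.

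Let epoch $j$ start at $t_j$. Let $P_j$ be the policy's path length over this epoch and the preceding $W-1$ slots. For $t$ in the epoch,
$$z_t^\top J_tz_t\le W\big(z_t^\top V(\pi_{t_j})z_t+P_j\big).$$
The design $\pi_{t_j}$ is independent of this epoch's query, so $\mathbb E\,z_t^\top V(\pi_{t_j})z_t\le1/d$. Also $\sum_jP_j$ is at most twice the total path length. For fixed $N$, the time average of $\mathbb E\,z_t^\top J_tz_t$ is therefore at most $W(1/d+o(1))$. By Jensen's inequality, $\mathrm{ALG}\ge(d-o(1))T/W$ on average over the sequences. Let $T\to\infty$ and then $N\to\infty$. ∎

*Proof of Theorem 3.* **Upper bound.** Echo achieves $O(\sqrt d)$, which also settles $L=1$. For $L\ge2$, split time into segments of length $b=\lfloor L/2\rfloor$. In the $b$ slots before a segment $I$, all its queries are known. During those slots, play a design attaining
$$F_I=\min_\pi\sum_{t\in I}\|z_t\|^2_{V(\pi)^{-1}}.$$
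Since $2b\le W$, these batches are retained throughout $I$, and the segment costs at most $F_I/b$. Any design sequence uses at most $W+b$ batches during $I$, so it pays at least $F_I/(W+b)$. The ratio is at most $1+W/b=O(W/L)$.

**Lower bound.** Put $k=\lfloor\sqrt d\rfloor$ and $r=\lfloor W/k^2\rfloor\ge1$. Split time into epochs of $2W$ slots. In each full epoch, draw $x_1,\dots,x_k$ independently from $\pi^G$ and query each of them $r$ times in the last $kr$ slots. In all other slots, query a fixed $x_0$ from the support of $\pi^G$.

The clairvoyant always puts weight $1/2$ on $x_0$, and puts weight $1/(2k)$ on each $x_i$ during its epoch. Filler slots cost at most $2/W$, and a whole burst costs at most $2k^2r/W\le2$. So $\mathrm{OPT}\le3T/W$.

For a burst starting at $t_0$, put
$$A=\sum_{s=t_0-W+1}^{t_0-L}V(\pi_s),\qquad C=\sum_{s=t_0-L+1}^{t_0+kr-1}V(\pi_s),\qquad Z=\sum_{i=1}^kx_ix_i^\top.$$
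Throughout the burst $J_t\preceq A+C$. The burst therefore costs at least
$$r\sum_{i=1}^k\frac1{x_i^\top(A+C)x_i}\ge\frac{rk^2}{\operatorname{tr}(Z(A+C))}.$$

The matrix $A$ is independent of $Z$, so $\mathbb E\operatorname{tr}(ZA)\le kW/d\le W/k$. Next, $\operatorname{tr}(ZC)\le(L+W/k)\|Z\|_{\mathrm{op}}$. The Gram matrix of the $x_i$ has the same operator norm as $Z$, and $\mathbb E(x_i\cdot x_j)^2=1/d$ for $i\ne j$. Hence
$$\mathbb E\|Z\|_{\mathrm{op}}\le1+\Big(\sum_{i\ne j}\mathbb E(x_i\cdot x_j)^2\Big)^{1/2}\le2.$$
By Jensen's inequality and $rk^2\ge W/2$, the expected cost of a burst is at least $W/(6W/k+4L)$. There are at least $T/(4W)$ bursts. Some sequence therefore has $\mathrm{ALG}/\mathrm{OPT}=\Omega(\min\{k,W/L\})$. ∎

## F Proof of Theorem 4

Keep the labels from the two halves of the Echo design separate. Fix a block starting at $t_0$, and put $A=\frac h2V(\pi^G)$.

Let $\hat b$ be the least-squares estimate from the $\pi^G$-halves of slots $t_0-h+1,\dots,t_0$. That design is constant, so $\hat b$ has covariance $A^{-1}$ and mean $\bar\beta=\frac1h\sum_{s=t_0-h+1}^{t_0}\beta_s$.

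Write $z_s=\sum_x\lambda_x\epsilon_xx$ as in Section 3.1. Let $\bar y_x$ be the mean label of $x$ in the echo half of slot $s+1$, which has variance $2/\lambda_x$. Then $\tilde y_s=\sum_{x:\lambda_x>0}\lambda_x\epsilon_x\bar y_x$ has mean $z_s\cdot\beta_{s+1}$ and variance at most $2$. For $t$ in the block, define
$$J_t=A+\tfrac12\sum_{s=t_0}^{t-1}z_sz_s^\top,\qquad\hat\beta_t=J_t^{-1}\Big(A\hat b+\tfrac12\sum_{s=t_0}^{t-1}\tilde y_sz_s\Big).\tag{7}$$

**Variance.** The variables $\hat b$ and $\tilde y_s$ are independent, so $\operatorname{cov}(\hat\beta_t)\preceq J_t^{-1}$. The prediction variance is thus at most $m_t=\|z_t\|^2_{J_t^{-1}}$. Also $\|x\|^2_{J_t^{-1}}\le2d/h\le4g$ on $\mathcal X$. Lemma 2 with $Q=0$ bounds $\sum_tm_t$ by the first two terms in the theorem.

**Bias.** We use the standard identity for online ridge regression [17, 18]. Put $\delta_s=z_s\cdot(\beta_{s+1}-\bar\beta)$, so that $|\delta_s|\le\Delta_s$. Define
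$$F_t(u)=u^\top Au+\tfrac12\sum_{s=t_0}^{t-1}(\delta_s-z_s\cdot u)^2.$$
By (7), its minimizer is $u_t=\mathbb E\hat\beta_t-\bar\beta$, and $F_t(u_t+v)=\min F_t+v^\top J_tv$. With $e_t=\delta_t-z_t\cdot u_t$, it follows that
$$\min F_{t+1}-\min F_t=\min_v\Big\{v^\top J_tv+\tfrac12(e_t-z_t\cdot v)^2\Big\}=\frac{e_t^2}{2+m_t}.$$
Sum over the block and bound the final minimum by the value at $u=0$. Since $m_t\le4g$, this gives $\sum_te_t^2\le(1+2g)\sum_t\delta_t^2$.

The bias at time $t$ is
$$z_t\cdot(\mathbb E\hat\beta_t-\beta_t)=z_t\cdot(\beta_{t+1}-\beta_t)-e_t.$$
Its square is at most $2\Delta_t^2+2e_t^2$. Summing over all blocks bounds the total squared bias by $4(1+g)\sum_t\Delta_t^2$. Adding the variance completes the proof. ∎
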